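# Empirical Bayes Estimation of Binomial Parameter with an Unknown Center of Symmetry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the number N of trials is even and the prior is symmetric about 1/2, the Bayes estimator of a binomial parameter can be learned from n past observations with regret of order $n^{-1}$ (Liang (1989)). We ask what happens when the center of symmetry is unknown. For squared error loss and fixed even $N\ge4$, the minimax regret is shown to be asymptotic to $K_Nn^{-(2N-2)/(3N-4)}$, and $K_N$ is expressed through the minimax risk for a bounded normal mean. For $N=2$ the order is $n^{-1/2}$, and for odd N the minimax regret does not tend to zero. A monotone estimator attains these rates. We also determine the minimax rate, for fixed N, under invariance of the prior with respect to any given continuous decreasing involution of $[0,1]$. Reflection about 1/2 is the only such involution which gives the rate $n^{-1}$ for more than one N.

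Key Words and Phrases: Empirical Bayes, minimax regret, rate of convergence, symmetric prior, unknown center, bounded normal mean.

## 1. INTRODUCTION

Let $Y$ count the successes in $N$ Bernoulli trials whose common success probability $P$ is drawn from a prior $G$ on $[0,1]$. For squared error loss the Bayes estimator is
$$\varphi_G(y)=\frac{w_G(y)}{h_G(y)},\qquad h_G(y)=\int p^y(1-p)^{N-y}dG,\quad w_G(y)=\int p^{y+1}(1-p)^{N-y}dG.\tag{1.1}$$
The marginal probability function of $Y$ is $f_G(y)=\binom Nyh_G(y)$. The risk of a rule $\psi$ exceeds the minimum Bayes risk by the regret
$$D(G,\psi)=\sum_{y=0}^ND_y(G,\psi),\qquad D_y(G,\psi)=f_G(y)[\psi(y)-\varphi_G(y)]^2 .$$

Past observations reveal $N$ moments of $G$, whereas (1.1) involves $N+1$. For this reason no empirical Bayes estimator is asymptotically optimal for all priors (Robbins (1956, 1964)). Skibinsky (1968) bounded the resulting loss, and Li and Yang (2026) found its exponential order in $N$. Liang (1984) and Gupta and Liang (1986) observed that symmetry of $G$ about 1/2 can remove the obstacle. Under this symmetry, with $N$ even, Liang (1989) obtained a monotone estimator with regret $O(n^{-1})$ at each fixed prior. Minimax regret has been studied mainly in the normal and Poisson models, where the prior is identified; see Polyanskiy and Wu (2021).

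A statistician who believes that a prior is symmetric will seldom know its center. For even $N$ this appears harmless. The center is the mean of $Y/N$, and the central moment of order $N+1$ vanishes, so $\varphi_G$ is still identified. We have found no earlier study of this problem.

In this paper we show that the worst case changes. For fixed even $N\ge4$ the minimax regret has the order $n^{-(2N-2)/(3N-4)}$, which is $n^{-3/4},n^{-5/7},n^{-7/10}$ for $N=4,6,8$. The hardest centers are close to 1/2 but different from it. The estimator is constructed in Section 2, the rates are proved in Section 3, and the exact constant is found in Section 4. Section 5 gives the minimax rate for every convex class of priors and uses it to classify symmetries on other scales. Throughout, $N$ is fixed.

## 2. CONSTRUCTION OF EMPIRICAL BAYES ESTIMATORS

The past observations $Y_1,\dots,Y_n$ are iid with probability function $f_G$ and are independent of $(Y,P)$. Let $f_n$ be their empirical probability function, and put $h_n(y)=f_n(y)/\binom Ny$.

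**Definition 2.1.** The minimax regret over a class $\mathcal G$ of priors is
$$R_n(\mathcal G)=\inf_{\psi_n}\sup_{G\in\mathcal G}ED(G,\psi_n),$$
where $\psi_n$ ranges over all rules depending on $Y_1,\dots,Y_n$. We write $\mathcal S_c$ for the priors on $[0,1]$ which are symmetric about $c$, and $\mathcal S=\bigcup_c\mathcal S_c$.

The notation $h,w,f$ is also used for finite signed measures $V$. Put
$$B_j(p)=p^j(1-p)^{N+1-j},\qquad b_V(j)=\int B_j\,dV,\qquad 0\le j\le N+1.$$
Then $h_V(y)=b_V(y)+b_V(y+1)$ and $w_V(y)=b_V(y+1)$. When $h_G(y)=0$ we set $\varphi_G(y)=y/N$, so that every $\varphi_G$ is nondecreasing. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $N$.

Let $H^2(f,f')=\sum_y(\sqrt{f(y)}-\sqrt{f'(y)})^2$. Choose $G_n\in\mathcal G$ which minimizes $H(f_n,f_{G_n})$ to within $n^{-1/2}$, and define the monotone estimator
$$\varphi_n^*=\varphi_{G_n}.$$
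Minimum distance estimation of the prior goes back to Robbins (1964), and Jana, Polyanskiy and Wu (2022) treat the Hellinger version for the Poisson model. For bounds on regret in terms of Hellinger distance in the normal model, see Jiang and Zhang (2009) and Chen and Wu (2026).

Let $G\in\mathcal G$ and $Z_n=\sqrt n\,H(f_n,f_G)$. The triangle inequality and the bound of $H^2$ by the chi-square distance give
$$H^2(f_G,f_{G_n})\le(2Z_n+1)^2/n,\qquad EZ_n^2\le N.\tag{2.1}$$
Define $\Psi(t,h)=\min(\sqrt t,\,t/h)$, with $\Psi(t,0)=\sqrt t$. This function is nondecreasing and subadditive in $t$, and
$$\Psi(\varepsilon v,h)\le(1+n\varepsilon)\Psi(v/n,h).\tag{2.2}$$

The next lemma extends the alternating sum identity of Liang (1989, Lemma 2.1) to an approximate polynomial constraint.

**Lemma 2.1.** Let $G,G'$ be priors and $\varepsilon=H^2(f_G,f_{G'})$. Let $Q=\sum q_jB_j$ have degree $N+1$ and leading coefficient $\pm1$. Suppose that for some $v\ge0$,
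$$\max_j|q_j|\le C,\qquad \sum_jq_j^2b_G(j)\le Cv,\qquad \Big|\int Q\,d(G'-G)\Big|\le C(\sqrt{\varepsilon v}+\varepsilon).$$
Then $D_y(G,\varphi_{G'})\lesssim\varepsilon+\Psi(\varepsilon v,h_G(y))$ for every $y$, with a constant depending on $N$ and $C$.

Proof: Write $b,h$ for $b_G,h_G$, and let $\Delta_j=b_{G'}(j)-b(j)$. Then
$$|\Delta_i+\Delta_{i+1}|=|h_{G'}(i)-h(i)|\le2\sqrt{\varepsilon h(i)}+\varepsilon.$$
If $i$ lies between $j$ and $x$, then $B_i\le B_j+B_x$. Telescoping therefore gives
$$|\Delta_j-(-1)^{j-x}\Delta_x|\lesssim\sqrt{\varepsilon b(j)}+\sqrt{\varepsilon b(x)}+\varepsilon .$$
Since $\sum(-1)^jq_j=\pm1$ and $\sum q_j\Delta_j=\int Q\,d(G'-G)$, it follows that
$$|\Delta_x|\lesssim\sqrt{\varepsilon v}+\sqrt{\varepsilon b(x)}+\varepsilon,\qquad0\le x\le N+1.$$
Also,
$$h(y)[\varphi_{G'}(y)-\varphi_G(y)]=[1-\varphi_{G'}(y)]\Delta_{y+1}-\varphi_{G'}(y)\Delta_y.$$
For $h(y)>0$ we obtain $D_y\lesssim\min\{h(y),\ \varepsilon+(\varepsilon v+\varepsilon^2)/h(y)\}$. The result follows because $\min(h,t/h)\le\Psi(t,h)$. For $h(y)=0$ we have $D_y=0$. □

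## 3. ASYMPTOTIC OPTIMALITY

Our lower bounds for rates use Le Cam's two-point method in the following forms.

**Lemma 3.1.** (a) If $G_0,G_1\in\mathcal G$ and $H^2(f_{G_0},f_{G_1})\le1/n$, then for every $y$,
$$R_n(\mathcal G)\ge\tfrac1{32}\min\{h_{G_0}(y),h_{G_1}(y)\}[\varphi_{G_0}(y)-\varphi_{G_1}(y)]^2.$$

(b) If $\mathcal G$ contains all mixtures of $G_0$ and $G_1$, then
$$R_n(\mathcal G)\gtrsim n^{-1}[w_{G_1}(y)h_{G_0}(y)-w_{G_0}(y)h_{G_1}(y)]^2.$$

(c) Let $G$ be a prior and let $V_+,V_-$ be measures of mass at most 1. Assume that $G+\delta V_\pm$, after normalization, belong to $\mathcal G$ for $0<\delta\le1$. Put $\nu=V_+-V_-$ and let $0<v\le1$. If $h_\nu(y)=0$, and $h_\nu(x)=0$ whenever $h_G(x)<v$, then
$$R_n(\mathcal G)\gtrsim w_\nu(y)^2\,\Psi(v/n,h_G(y)).$$

Proof: (a) The minimum of the two probability functions of the sample has total mass at least $\frac12(1-H^2/2)^{2n}\ge\frac18$. Now use $(x-a)^2+(x-b)^2\ge(a-b)^2/2$.

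(b) Apply (a) to $G_t=(1-t)G_0+tG_1$ at $t=\frac12$ and $t'=\frac12+\frac1{4\sqrt n}$. Here $H^2\le4(t'-t)^2$, and
$$\varphi_{G_{t'}}-\varphi_{G_t}=(t'-t)(w_{G_1}h_{G_0}-w_{G_0}h_{G_1})/(h_{G_t}h_{G_{t'}}).$$

(c) We may assume $w_\nu(y)\ne0$. Take $\delta=\frac12\sqrt{v/n}$. The marginals of $G+\delta V_\pm$ differ only where both are at least $v$, so their distance is at most $\delta/\sqrt v$. Normalization moves each by at most $\delta/2$. Thus (a) applies. Before normalization, $h(y)$ has a common value $h^*\le h_G(y)+\delta$, and the two Bayes estimates differ by $\delta w_\nu(y)/h^*$. Hence $R_n\gtrsim w_\nu(y)^2\delta^2/(h_G(y)+\delta)$, which gives the claim. □

**Assumption A:** $N=2m$ with $m\ge2$.

Under this assumption we put
$$\alpha=\frac{2N-2}{3N-4}=\frac{2m-1}{3m-2}.$$
For a center $c$ we write $\gamma=|1-2c|$. By exchanging successes and failures we may take $c\le\frac12$. For $G\in\mathcal S_c$, let $S=\min(P,2c-P)$. Then
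$$\int F\,dG=\tfrac12E[F(S)+F(1-\gamma-S)].\tag{3.1}$$
In particular, for $\frac14\le c\le\frac12$,
$$h_G(y)\asymp E[S^y+(S+\gamma)^{N-y}],\tag{3.2}$$
where $0^0=1$. Thus $h_G(1)\gtrsim\gamma^{N-1}$, and $h_G(y)\gtrsim\gamma^{N-2}$ for $y\ne1$.

**Lemma 3.2.** Under Assumption A, let $G\in\mathcal S_c$ with $c\le\frac12$, let $G'\in\mathcal S$, and put $\varepsilon=H^2(f_G,f_{G'})$.

(a) If $c\le\frac14$, then $D(G,\varphi_{G'})\lesssim\varepsilon$.

(b) If $c\ge\frac14$, then $D_y(G,\varphi_{G'})\lesssim\varepsilon+\Psi(\varepsilon\gamma^m,h_G(y))$ for every $y$.

(c) In both cases $D(G,\varphi_{G'})\lesssim\varepsilon^\alpha$.

Proof: Let $c'$ be the center of $G'$. The centers are the means of $Y/N$, so $|c-c'|\le2\sqrt\varepsilon$. In each case we use a polynomial $Q_c$ which is odd about $c$. For such a family,
$$\int Q_c\,d(G'-G)=\int(Q_c-Q_{c'})\,dG'.\tag{3.3}$$

(a) Take $Q_c=(p-c)^{N+1}$. Since $p-c=(1-c)p-c(1-p)$, we have $|q_j|\lesssim c^{N+1-j}$. Also $b_G(j)\le(2c)^j$, so $\sum q_j^2b_G(j)\lesssim c^N$. As $G'$ is supported in $[0,2c']$, the absolute value of (3.3) is
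$$\lesssim\sqrt\varepsilon(c+\sqrt\varepsilon)^N\lesssim\sqrt{\varepsilon c^N}+\varepsilon.$$
Lemma 2.1 applies with $v=c^N$. Finally $h_G(y)\gtrsim c^N$ for all $y$, because $G$ gives mass at least $\frac12$ to $[c,\frac12]$.

(b) Take $Q_c=(p-c)p^m(2c-p)^m$. Since $2c-p=2c(1-p)-\gamma p$, we have $q_j=0$ for $j<m$, $|q_m|\lesssim1$, and $|q_{m+1+i}|\lesssim\gamma^i$ for $0\le i\le m$. On the support of $G$ we have $\gamma p\le1-p$, so $\gamma^ib_G(m+1+i)\le b_G(m+1)$. Hence $\sum q_j^2b_G(j)\lesssim h_G(m)$.

Because $2m-2\ge m$,
$$(\partial Q_c/\partial c)^2\lesssim|p(2c-p)|^{2m-2}\lesssim p^m(1-p)^m+\gamma^m\qquad\text{on }[0,1].$$
By Taylor's formula and the Schwarz inequality, the absolute value of (3.3) is
$$\lesssim\sqrt{\varepsilon(h_{G'}(m)+\gamma^m)}+\varepsilon.$$
Moreover $h_{G'}(m)\le2h_G(m)+2\varepsilon$. Lemma 2.1 therefore applies with $v=h_G(m)+\gamma^m$. By (3.2), $v\lesssim ES^m+\gamma^m\lesssim h_G(y)+\gamma^m$ for every $y$. Subadditivity of $\Psi$ gives (b).

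(c) We have $\Psi(\varepsilon\gamma^m,\gamma^{N-1})=\min(\sqrt{\varepsilon\gamma^m},\varepsilon\gamma^{1-m})$. This is largest when $\gamma^{3m-2}=\varepsilon$, where it equals $\varepsilon^\alpha$. Also $\varepsilon\lesssim\varepsilon^\alpha$, since $\varepsilon\le2$. □

**Lemma 3.3.** Under Assumption A, let $\frac14\le c\le\frac12$ and let $t_1,\dots,t_m$ be real. There is a signed measure $\nu$ on $[0,2c]$, symmetric about $c$, with $b_\nu(j)=t_j$ for $1\le j\le m$ and with total variation $\lesssim\max|t_j|$.

Proof: A combination of $B_1,\dots,B_m$ has a zero of order at least $m+1$ at 1. If it is odd about $c$, it has another such zero at $2c-1$. Its degree is at most $2m+1$, so it then vanishes identically.

Thus the even parts of $B_1,\dots,B_m$ about $c$ are linearly independent. Their Gram matrix in $L^2[0,2c]$ is continuous in $c$, so its inverse is bounded on $[\frac14,\frac12]$. Take as the density of $\nu$ the combination of these even parts which has the required inner products. □

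We first let the center be known.

**Theorem 3.1.** Under Assumption A, uniformly in $n\ge1$ and $\frac14\le c\le\frac34$,
$$R_n(\mathcal S_c)\asymp\frac1n+\min\Big\{\sqrt{\frac{\gamma^m}n},\ \frac1{n\gamma^{m-1}}\Big\},$$
where the minimum is 0 for $\gamma=0$. The estimator $\varphi_n^*$ for the class $\mathcal S_c$ attains this order.

Proof: The upper bound follows from Lemma 3.2(b), (3.2), (2.1) and (2.2).

Let $c\le\frac12$ and $G^0=\frac12(\delta_0+\delta_{2c})$, where $\delta_x$ is the unit mass at $x$. Lemma 3.1(b), applied to $\delta_c$ and $G^0$ with $y=N$, gives $R_n\gtrsim1/n$.

Now let $\gamma>0$. Take $\nu$ from Lemma 3.3 with $t_j=(-1)^j\kappa$, where $\kappa>0$ depends only on $N$ and makes the total variation at most 1. Then $h_\nu(x)=0$ for $1\le x<m$, and $w_\nu(1)=\kappa$. The minimum $v$ of $h_{G^0}(x)$ over the other values of $x$ satisfies $v\asymp\gamma^m$, while $h_{G^0}(1)\asymp\gamma^{N-1}$. Apply Lemma 3.1(c) with $y=1$ to $G^0$ and the positive and negative parts of $\nu$. □

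**Theorem 3.2.** (a) For even $N\ge4$, $R_n(\mathcal S)\asymp n^{-\alpha}$.

(b) For $N=2$, $R_n(\mathcal S)\asymp n^{-1/2}$.

(c) For odd $N$, $\inf_nR_n(\mathcal S)>0$.

In (a) and (b) the rate is attained by $\varphi_n^*$ for the class $\mathcal S$.

Proof: (a) The upper bound follows from Lemma 3.2(c), (2.1) and Jensen's inequality. For the lower bound take $\gamma=\frac12n^{-1/(3m-2)}$ in Theorem 3.1.

(b) By (3.3) and $|c-c'|\le2\sqrt\varepsilon$, Lemma 2.1 applies with $Q=(p-c)^{N+1}$ and $v=1$. It gives $D\lesssim\sqrt\varepsilon$, and the upper bound follows.

For the lower bound take $\frac12(\delta_0+\delta_{1-\gamma})$ and $\frac12(\delta_\gamma+\delta_1)$ with $\gamma=1/(4\sqrt n)$. Their marginals satisfy $H^2\le4\gamma^2$. Both have $h(1)=\gamma(1-\gamma)/2$, and their Bayes estimates at 1 are $1-\gamma$ and $\gamma$. Apply Lemma 3.1(a).

(c) Put mass $2^{-N}\binom{N+1}i$ at $i/(N+1)$, first for the even $i$ and then for the odd $i$. Both priors are symmetric. Their moments agree through order $N$ and differ at order $N+1$. Apply Lemma 3.1(a). □

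**Remark 3.1.** The upper bound argument in (b) works for every even $N$, and shows that $ED(G,\varphi_n^*)=O(n^{-1})$ at each fixed $G\in\mathcal S$. The slower rates therefore concern uniformity in $G$. Under Assumption A, Theorem 3.1 shows that the coefficient of $n^{-1}$ in $R_n(\mathcal S_c)$ grows like $|1-2c|^{1-m}$ as $c\to\frac12$, although it is finite at $c=\frac12$.

The reason is that Liang's recursion starts from the middle cell, where $h_G$ is smallest when $c=\frac12$. Under $G^0$ the middle cell has probability of order $\gamma^m$. Its sampling error is carried into the cell $y=1$, whose probability is only of order $\gamma^{N-1}$.

## 4. THE MINIMAX CONSTANT

Assumption A holds throughout this section. For a standard normal variable $Z$, let
$$\rho(\tau)=\inf_d\sup_{|\theta|\le\tau}E[d(\theta+Z)-\theta]^2 .$$
The infimum is attained by a Bayes rule for a prior on $[-\tau,\tau]$ (see Casella and Strawderman (1981)). This rule is continuous and bounded by $\tau$. Also $\rho(\kappa\tau)\le\kappa^2\rho(\tau)$ for $\kappa\ge1$, as is seen by rescaling and adding noise.

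Put $M=2\binom Nm$ and $\beta=2-2\alpha$. Define $\lambda$ and $K_N$ by
$$\frac1\lambda=\frac{2^{N-3}}{2\pi}\int_0^{2\pi}\prod_{j=1}^{m-1}(s_j+\sin\phi)^2d\phi,\qquad s_j=\sin\frac{(2j-1)\pi}{2N-4},$$
$$K_N=N\Big(\frac{1-\beta}{2M}\Big)^{1-\beta}\Big(\frac{\beta\lambda}{4\sqrt M}\Big)^{\beta}\sup_{\tau>0}\frac{\rho(\tau)}{\tau^\beta}.\tag{4.1}$$
For example, $\lambda=\frac12$ when $N=4$. Factors like the last one in (4.1) arise in the hardest one-dimensional subproblem method of Donoho and Liu (1991), whose idea we follow. By the weighted arithmetic-geometric mean inequality,
$$K_N=\sup_{g,\tau>0}\frac{Ns^2\rho(\tau)}{2g^{N-1}+4\tau s/\lambda},\qquad s=s(g)=\sqrt{g^m/M}.\tag{4.2}$$

Let $u_y(p)=\frac12[p^y(1-p)^{N-y}+p^{N-y}(1-p)^y]$. The first lemma uses the classical Chebyshev–Bernstein construction for weighted approximation (see Achieser (1956)).

**Lemma 4.1.** (a) There are numbers $a_1,\dots,a_{m-1}$ with $|u_m-\sum_{y=1}^{m-1}a_yu_y|\le\lambda u_1$ on $[0,\frac12]$. No choice of coefficients allows a smaller constant than $\lambda$.

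(b) For $0<\lambda'<\lambda$ there is a finitely supported signed measure $\nu$ on $(0,\frac12)$ with
$$\int u_1\,d|\nu|\le1,\qquad\int u_m\,d\nu=\lambda',\qquad\int u_y\,d\nu=0\quad(1\le y<m).$$

Proof: (a) Let $k=m-1$, $t=\log\frac{1-p}p$ and $x=\sinh(t/2)$. Then $u_y/u_1=\cosh((m-y)t)/\cosh kt$. Factoring the Chebyshev polynomial gives $\cosh kt=2^{N-3}\prod(s_j^2+x^2)$. Consider
$$F(t)=2^{N-4}\Big[\prod(s_j+ix)^2+\prod(s_j-ix)^2\Big]=\cosh(kt)\cos\Big(2\sum\arctan\frac x{s_j}\Big).$$
This is a polynomial of degree $k$ in $x^2$, and hence a combination of $1,\cosh t,\dots,\cosh kt$. Averaging over $t=2i\phi$ shows that the coefficient of 1 is $1/\lambda$. Thus $\lambda F$ supplies the $a_y$.

The argument of the cosine increases from 0 to $k\pi$ on $[0,\infty)$. If another choice of coefficients gave a smaller constant, its difference from $\lambda F$ would have $k$ positive zeros, and by evenness $k$ negative zeros. But a nonzero combination of the $2k$ exponentials $e^{\pm jt}$, $1\le j\le k$, has at most $2k-1$ real zeros.

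(b) Consider the vectors $(\int u_y\,d\nu)_{y=1}^m$ for finitely supported $\nu$ on $(0,\frac12)$ with $\int u_1d|\nu|\le1$. They form a convex symmetric set, which has 0 as an interior point by linear independence. Its support function at $(z_y)$ is $\sup|\sum z_yu_y|/u_1$, and this is at least $\lambda|z_m|$ by (a). So $(0,\dots,0,\lambda)$ lies in the closure of the set, and $(0,\dots,0,\lambda')$ lies in the set. □

Put $\gamma_n=n^{-1/(3m-2)}$ and
$$r_n=n^{-\alpha}=\gamma_n^{N-1}=\sqrt{\gamma_n^m/n}.$$
Call a sequence of priors $G=G^{(n)}\in\mathcal S$ with centers below $\frac12$ *critical* if
$$\gamma/\gamma_n\to g\in(0,\infty),\qquad Eu_y(S)/r_n\to\xi_y<\infty\quad(1\le y\le m).$$
For such a sequence write $\eta=g^{N-1}+2\xi_1$ and
$$\Phi(g,\xi)=\frac{g^{N-1}+2\sum_{y=2}^{m-1}(-1)^y\xi_y+(-1)^m\xi_m}{g^{N-1}+2\xi_1}.$$
We shall use the statistics
$$\hat g=\frac{2h_n(N-1)}{\gamma_n},\qquad X_y=\frac1{r_n}\Big[h_n(y)-h_n(N)\Big(\frac{h_n(N-1)}{h_n(N)}\Big)^{N-y}\Big].$$
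Here and below, a statistic is set to 0 when it is undefined.

**Lemma 4.2.** Along a critical sequence:

(a) $f_G(1)/r_n\to N\eta/2$ and $\varphi_G(1)\to\Phi(g,\xi)$.

(b) $\hat g\to g$ and $X_y\to\xi_y$ $(1\le y<m)$ in probability, while $X_m\to\xi_m+sZ$ in distribution.

Proof: Since $u_1(S)\asymp S$, we have $ES=O(r_n)$. By (3.1), for a fixed polynomial $F$,
$$\int F\,dG=\tfrac12E[F(S)+F(1-S)]+\tfrac12[F(1-\gamma)-F(1)]+O(\gamma r_n).\tag{4.3}$$
Let $h^0(y)=\frac12(1-\gamma)^y\gamma^{N-y}$. Then $h_G(y)=h^0(y)+r_n\xi_y+o(r_n)$ for $1\le y\le m$, and $h_G(y)=h^0(y)+O(r_n)$ for $y>m$. Moreover,
$$\tfrac12[B_2(p)+B_2(1-p)]=\sum_{y=2}^{m-1}(-1)^yu_y(p)+\tfrac12(-1)^mu_m(p).$$
Taking $F=B_2$ in (4.3) now gives (a).

The term subtracted from $h_n(y)$ in $X_y$ equals
$$h^0(y)\big[1+O_P\big((n\gamma_n)^{-1/2}+r_n/\gamma_n\big)\big].$$
For $y\le m$ this is $h^0(y)+o_P(r_n)$, because $h^0(y)=O(\gamma_n^m)$ and $m\ge2$. For $1\le y<m$ the variance of $h_n(y)$ is $O(\gamma_n^{m+1}/n)=o(r_n^2)$. The variance of $h_n(m)$ is asymptotic to $s^2r_n^2$, and $nf_G(m)\to\infty$, so the binomial central limit theorem applies. Finally $\hat g\to g$ since $n\gamma_n\to\infty$. □

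We can now state the principal result.

**Theorem 4.1.** For every fixed even $N\ge4$,
$$\lim_{n\to\infty}n^\alpha R_n(\mathcal S)=\lim_{n\to\infty}n^\alpha\sup_cR_n(\mathcal S_c)=K_N .$$

Proof: Since $R_n(\mathcal S_c)\le R_n(\mathcal S)$, it suffices to bound $\sup_cR_n(\mathcal S_c)$ from below and $R_n(\mathcal S)$ from above.

*Lower bound.* Fix $g,\tau>0$ and $0<\lambda'<\lambda$, and take $\nu$ from Lemma 4.1(b). Let $\gamma=g\gamma_n$ and $c=(1-\gamma)/2$. For large $n$ the support of $\nu$ lies in $(0,c)$. Let $\nu^c$ be the average of $\nu$ and its reflection about $c$.

We have $h_{\nu^c}(y)=\int u_y\,d\nu+O(\gamma)$. By Lemma 3.3 we can add to $\nu^c$ a signed measure of total variation $O(\gamma)$, symmetric about $c$, so that the sum $\nu_n$ satisfies
$$h_{\nu_n}(y)=0\quad(1\le y<m),\qquad h_{\nu_n}(m)\to\lambda'.$$
For $|\theta|\le\tau$, let $G_\theta\in\mathcal S_c$ be the normalization of the positive measure
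$$\tfrac12(\delta_0+\delta_{2c})+\frac{r_ns}{\lambda'}(\tau|\nu_n|+\theta\nu_n).$$
This sequence is critical. Its limits $\xi_1,\dots,\xi_{m-1}$ do not depend on $\theta$, and $\xi_1\le\tau s/\lambda'$. The limit $\xi_m$ is a constant plus $s\theta$. Hence $\lim\varphi_{G_\theta}(1)$ is affine in $\theta$ with slope $\pm s/\eta$.

Next, $f_{G_\theta}/f_{G_0}=1+\theta_n\ell_n$, where $\theta_n\to\theta$ and the function $\ell_n$ does not depend on $\theta$ and has mean zero under $f_{G_0}$. It satisfies:

- $\ell_n(x)=O(r_n)$ for $1\le x<m$;
- $\ell_n(m)\sim2r_ns/\gamma^m$;
- $\ell_n(x)=O(r_n/f_{G_0}(x))$ for $x=0$ and $x>m$, where $f_{G_0}(x)\gtrsim\gamma^{m-1}$.

Thus $\max|\ell_n|\to0$ and $n\sum_xf_{G_0}(x)\ell_n(x)^2\to Ms^2/g^m=1$. Under $G_0$ the log likelihood ratio of the sample is therefore $\theta W_n-\theta^2/2+o_P(1)$, where $W_n=\sum_i\ell_n(Y_i)$ is asymptotically standard normal.

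Consider any estimates $\psi_n(1)$, which we may take in $[0,1]$. Every subsequence has a further subsequence along which $(\psi_n(1),W_n)$ converges in law under $G_0$. By Le Cam's third lemma, $\psi_n(1)$ then converges in law under each $G_\theta$ to a single randomized estimator based on $\theta+Z$ (van der Vaart (1998), Chapters 6 and 7). The loss is bounded and convex, so Lemma 4.2(a) gives
$$\liminf_n\frac{\sup_cR_n(\mathcal S_c)}{r_n}\ge\frac{N\eta}2\cdot\frac{s^2}{\eta^2}\rho(\tau)\ge\frac{Ns^2\rho(\tau)}{2g^{N-1}+4\tau s/\lambda'}.$$
Let $\lambda'\uparrow\lambda$ and use (4.2).

*Upper bound.* Fix $\kappa>1$ and $A\ge1$. For each integer $i$, let $d_i$ be the minimax rule for $|\theta|\le\kappa^i$. Define $d(\tau,\cdot)$ to be $d_{i+1}$ at $\tau=\kappa^i$, linear in $\tau$ between these points, and 0 for $\tau\le0$. Then $d$ is jointly continuous, and by convexity
$$E[d(\tau,\theta+Z)-\theta]^2\le\rho(\kappa^2\tau)\le\kappa^4\rho(\tau),\qquad|\theta|\le\tau.\tag{4.4}$$
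Put $\hat s=s(\hat g)$ and $\bar X=\sum_{y=1}^{m-1}a_yX_y$. Define
$$\hat\xi_m=\bar X+\hat s\,d\Big(\frac{\lambda X_1}{\hat s},\frac{X_m-\bar X}{\hat s}\Big),\qquad U_n=\Phi(\hat g,X_1,\dots,X_{m-1},\hat\xi_m).$$

Along a critical sequence, set $\theta=(\xi_m-\sum a_y\xi_y)/s$ and $\tau=\lambda\xi_1/s$. Lemma 4.1(a) gives $|\theta|\le\tau$. By Lemma 4.2, $U_n-\varphi_G(1)$ converges in law to $\pm(s/\eta)[d(\tau,\theta+Z)-\theta]$. Hence, by (4.4) and (4.2),
$$\limsup_n\ r_n^{-1}f_G(1)\,E\min\{1,[U_n-\varphi_G(1)]^2\}\le\kappa^4K_N.\tag{4.5}$$

It remains to protect the estimator at other priors. Let $\mathcal C_n$ consist of $G_n$ and all $G'\in\mathcal S$ with $H(f_n,f_{G'})\le A/\sqrt n$. Let $\psi_n(1)$ be the point nearest to $U_n$ in the closed convex hull of $\{\varphi_{G'}(1):G'\in\mathcal C_n\}$. Define $\psi_n(N-1)$ in the same way, with successes and failures exchanged. At all other $y$ put $\psi_n(y)=\varphi_n^*(y)$.

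For $G\in\mathcal S$, every $G'\in\mathcal C_n$ satisfies $H^2(f_G,f_{G'})\le(2Z_n+A)^2/n$. So the bounds of Lemma 3.2 hold for $\psi_n$ with $\varepsilon=(2Z_n+A)^2/n$.

Take any sequence of priors in $\mathcal S$. Passing to subsequences, we may assume $\frac14\le c\le\frac12$, since smaller centers give regret $O(1/n)$ and larger centers are treated symmetrically. For $y\ne1$, (3.2) gives
$$ED_y=O\big(n^{-1}+\Psi(\gamma^m/n,\gamma^{N-2})\big)=O\big(n^{-(2m-2)/(3m-4)}\big)=o(r_n).$$
With $g_n=\gamma/\gamma_n$ and $\eta_n=h_G(1)/r_n\gtrsim g_n^{N-1}$, we also have
$$ED_1/r_n=O\big(\Psi(g_n^m,\eta_n)\big)+o(1).$$
This tends to zero if $g_n\to0$, if $g_n\to\infty$, or if $g_n$ is bounded and $\eta_n\to\infty$. In the remaining case a subsequence is critical, because $Eu_y(S)\lesssim ES\lesssim h_G(1)$ for $1\le y\le m$.

On the event $Z_n\le A$ we have $G\in\mathcal C_n$. There $|\psi_n(1)-\varphi_G(1)|\le\min\{1,|U_n-\varphi_G(1)|\}$, and (4.5) applies. On the complement, Lemma 3.2(c) gives $D_1\lesssim r_nZ_n^{2\alpha}$, while $E[Z_n^{2\alpha};Z_n>A]\le NA^{2\alpha-2}$ by (2.1). Therefore
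$$\limsup_nR_n(\mathcal S)/r_n\le\kappa^4K_N+C_NA^{2\alpha-2},$$
with $C_N$ depending only on $N$. Let $A\to\infty$ and $\kappa\downarrow1$. □

## 5. OTHER SYMMETRIES

A prior may also be symmetric on another scale, such as that of $P^2$ or of the log odds. Each such hypothesis defines a convex class, so we first treat convex classes in general. In this section constants may depend on the class.

Let $\mathcal A$ be the space of polynomials $Q$ of degree at most $N+1$ with $\int Q\,dG=0$ for all $G\in\mathcal G$. If $\mathcal A$ has members of degree exactly $N+1$, define
$$v(G)=\min_Q\ \max\{b_G(j):q_j\ne0\},\qquad\mu(G)=\min_yh_G(y),$$
where $Q=\sum q_jB_j$ ranges over those members.

**Theorem 5.1.** Let $\mathcal G$ be a nonempty convex class of priors.

(a) If $\mathcal A$ has no member of degree $N+1$, then no sequence of estimators has $ED(G,\psi_n)\to0$ for all $G\in\mathcal G$.

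(b) Otherwise, unless one rule is Bayes for all of $\mathcal G$,
$$R_n(\mathcal G)\asymp n^{-1}+\sup_{G\in\mathcal G}\Psi(v(G)/n,\mu(G))\lesssim n^{-1/2},$$
and $\varphi_n^*$ attains this order.

Proof: Let $J\subset\{0,\dots,N+1\}$ be such that the span of $\{B_j:j\in J\}$ contains no member of $\mathcal A$ of degree $N+1$. Every member of $\mathcal A$ in this span has $\sum(-1)^jq_j=0$. Hence some linear functional vanishes on $\mathcal A$ and takes the value $(-1)^j$ at $B_j$ for $j\in J$.

The functionals vanishing on $\mathcal A$ are spanned by the priors in $\mathcal G$. By convexity, there are nonnegative multiples $V_\pm$ of members of $\mathcal G$, of mass at most 1, and a number $\kappa_J>0$, such that $\nu=V_+-V_-$ satisfies
$$b_\nu(j)=(-1)^j\kappa_J,\qquad j\in J.\tag{5.1}$$

In case (a) take $J$ to be all indices. Then $V_+$ and $V_-$ have equal positive mass. After normalization they have the same marginal and different Bayes rules, which proves (a).

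In case (b), only finitely many sets $\{j:q_j\ne0\}$ occur in the definition of $v$. Fix one monic $Q$ for each. Lemma 2.1, (2.1) and (2.2) then give the upper bound.

Lemma 3.1(b) gives $R_n\gtrsim1/n$. This covers every $G$ with $\mu(G)\ge v(G)$. If $\mu(G)<v(G)$, take $J=\{j:b_G(j)<v(G)\}$, which has the required property by the definition of $v$. Whenever $h_G(x)<v(G)$, both $x$ and $x+1$ lie in $J$. By (5.1), $h_\nu(x)=0$ and $|w_\nu(x)|=\kappa_J$ for such $x$. Apply Lemma 3.1(c) at a point $y$ minimizing $h_G$, and note that there are finitely many sets $J$. □

Now let $\sigma$ be a continuous decreasing involution of $[0,1]$. Let $\mathcal G_\sigma$ consist of the priors under which $\sigma(P)$ has the same law as $P$. Let $\mathcal W$ be the space of real polynomials with $Q\circ\sigma=-Q$ on $[0,1]$. The priors $\frac12(\delta_p+\delta_{\sigma(p)})$ show that $\mathcal A$ consists of the members of $\mathcal W$ of degree at most $N+1$.

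**Lemma 5.1.** If $\mathcal W\ne\{0\}$, there is a nonconstant polynomial $T$, unique up to a constant factor, such that $\mathcal W=\{F\circ T:F\text{ an odd polynomial}\}$.

Proof: We use the polynomial form of Lüroth's theorem: a field between $\mathbb R$ and $\mathbb R(p)$ which contains a nonconstant polynomial equals $\mathbb R(T)$ for a polynomial $T$ (Schinzel (2000), Chapter 1). Apply it to the field generated by $\mathcal W$ over $\mathbb R$. A polynomial in this field is a polynomial in $T$, since a nonconstant denominator would produce a complex pole.

Composition with $\sigma$ maps the algebra generated by $\mathcal W$ into itself. Hence $T\circ\sigma$ agrees, off a finite set, with some $T^*\in\mathbb R(T)$. For a nonzero $F\circ T\in\mathcal W$ we have $F\circ T^*=-F\circ T$. So $T^*$ is a polynomial of the same degree as $T$, and is therefore an affine function of $T$.

This affine function is an involution and is not the identity, so its slope is $-1$. After subtracting a constant from $T$ we have $T\circ\sigma=-T$, and the description of $\mathcal W$ follows. The nonzero members of $\mathcal W$ of least degree are the multiples of $T$, which gives uniqueness. □

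When $T$ exists, let $d$ be its degree and put $e=(N+1)/d$. Let $d_0$ and $d_1$ be the orders of the zeros of $T-T(0)$ at 0 and of $T-T(1)$ at 1. Define
$$L=\max_{0\le y\le N}\min\Big(\frac y{d_0},\frac{N-y}{d_1}\Big),\qquad k=\begin{cases}(e-1)/2&\text{if }T(0)\ne0,\\ e&\text{if }T(0)=0,\end{cases}$$
where the maximum is over integers $y$.

**Theorem 5.2.** An estimator with regret tending to zero at every $G\in\mathcal G_\sigma$ exists if and only if $\mathcal W\ne\{0\}$ and $e$ is an odd integer. In that case
$$R_n(\mathcal G_\sigma)\asymp\begin{cases}n^{-1}&\text{if }L\le k,\\ n^{-L/(2L-k)}&\text{if }L>k.\end{cases}$$

Proof: No single rule is Bayes both for the unit mass at the fixed point of $\sigma$ and for $\frac12(\delta_0+\delta_1)$. The first assertion thus follows from Theorem 5.1 and Lemma 5.1.

The identity $T(p)-T(0)=-[T(\sigma(p))-T(1)]$ gives $p^{d_0}\asymp(1-\sigma(p))^{d_1}$ near 0. By compactness this holds between 0 and the fixed point. Put $X=\min(P,\sigma(P))^{d_0}$. Then, uniformly over $\mathcal G_\sigma$,
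$$\int p^i(1-p)^j\,dG\asymp EX^{\min(i/d_0,\,j/d_1)}.\tag{5.2}$$
In particular $\mu(G)\asymp EX^L$.

Let $Q=F\circ T$, with $F$ odd of degree $e$, and let $l\ge0$ be the order of vanishing of $F$ at $\pm T(0)$. The smallest and largest indices with $q_j\ne0$ are $ld_0$ and $N+1-ld_1$. By (5.2), $\max\{b_G(j):q_j\ne0\}\asymp EX^l$. The largest possible $l$ is $k$, so $v(G)\asymp EX^k$.

If $L\le k$, then $v\lesssim\mu$, and Theorem 5.1 gives the rate $n^{-1}$. If $L>k$, then $EX^k\le(EX^L)^{k/L}$, with equality for constant $X$. The supremum in Theorem 5.1 therefore has the order of
$$\sup_{0<x\le1}\min\big(\sqrt{x^k/n},\ x^{k-L}/n\big)=n^{-L/(2L-k)}.\qquad\square$$

**Corollary 5.1.** The reflection $\sigma(p)=1-p$ is the only continuous decreasing involution of $[0,1]$ for which $R_n(\mathcal G_\sigma)=O(n^{-1})$ at two different values of $N$.

Proof: We have $d=1$ exactly for the reflection, and then $L=k=N/2$ for all even $N$. Let $d\ge2$. It suffices to show that $L>k$ for odd $e\ge3$.

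If $T(0)\ne0$, counting zeros of $T'$ gives $d_0+d_1\le d+1$. Then $N-k(d_0+d_1)\ge(k+1)(d-1)\ge2$.

If $T(0)=0$, then $T$ vanishes at 0, at 1 and at the fixed point of $\sigma$, so $d_0+d_1\le d-1$. Then $N-k(d_0+d_1)\ge e-1\ge2$.

In both cases $y=kd_0+1$ shows that $L>k$. □

**Remark 5.1.** If $P^2$ is symmetric about $\frac12$, then $T=2p^2-1$. Asymptotically optimal estimators exist exactly when $N\equiv1\pmod4$, and the minimax rate for $N=5$ is $n^{-3/4}$. If the log odds are symmetric about a given nonzero point, then $\sigma$ is a fractional linear map with a finite pole. In this case $\mathcal W=\{0\}$, and no $N$ admits an estimator which is asymptotically optimal for the whole class.
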